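# A deterministic 1.564-approximation for the minimum tree spanning $k$ vertices

Claude

*Autonomous unpublished manuscript*

## Abstract

*We give a deterministic polynomial-time algorithm which, in an undirected graph with non-negative edge costs, finds a tree on $k$ vertices of cost at most 1.564 times the minimum. For any fixed $\epsilon>0$ the guarantee is $\frac87(1+1/e)+\epsilon$. It combines a deterministic Lagrangian-multiplier-preserving $(1+1/e+\epsilon)$-approximation for the prize-collecting Steiner tree with a reduction that loses a factor of $8/7$ in reaching exactly $k$ vertices.*

## 1. Introduction

The input to the $k$-MST problem is a connected undirected graph on $n$ vertices with non-negative rational edge costs, and an integer $k\le n$. We seek a cheapest tree with $k$ vertices, and denote its cost by OPT. The problem is **NP**-hard [13]. Blum, Ravi and Vempala [4] gave the first constant guarantee, and Garg [8] reduced it to 3. It then went down to 2.5 [3], to $2+\epsilon$ [2] and to 2 [9]. Recently Gholami, Hajiaghayi, Jabbarzade, Mahdavi and Yun [10] proved a deterministic guarantee of 1.94281 and sketched a refinement to 1.93135. Here we obtain a deterministic guarantee of $\frac87(1+1/e)+\epsilon$, which is below 1.564 for small $\epsilon$ (Theorem 5.4).

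We follow the Lagrangian approach [8, 6]. Each vertex $v$ carries a prize $\pi_v$, and the *surplus* of a tree $T$ is $\pi(T)-c(T)$. An algorithm is a *Lagrangian $\beta$-approximation* if, given a root $r$, it returns a tree $T$ containing $r$ such that
$$\pi(T)-c(T)\ \ge\ \pi(T^*)-\beta\, c(T^*)$$
for every tree $T^*$ containing $r$. Goemans and Williamson [11] achieve $\beta=2$, and [10] achieves $2\sqrt2-1+\epsilon\approx1.83$. We achieve $1+1/e+\epsilon$ (Theorem 4.4). This also improves the ratio of 1.7994 for the prize-collecting Steiner tree [1].

The closest work in technique is the Steiner tree algorithm of Li, Zeng, Zhang and Zhang [12]. They separate scales, and within a scale they attach randomly chosen small groups of terminals to those already connected. Two bounds on the cost of attachment give the ratio $1+1/e$, and a finer analysis gives 1.288. We borrow this scheme and the shape of the simpler analysis.

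Prizes raise two difficulties for it. First, a vertex may never be connected, so others cannot count on attaching to it. We prove attachment bounds that assume only a lower bound on the probability that a vertex is still unconnected. Second, the scales interact, because a long connection collects small prizes on its way. We build these prizes into the metric of the next scale, an idea that appears in another form in the metric test of [10]. Our reduction to exactly $k$ vertices uses the guessing step of Arora and Karakostas [2] and the witness trees of Byrka, Grandoni, Rothvoß and Sanità [5].

The running times are polynomial for fixed $\epsilon$, with very large exponents. We do not improve the ratio for tours on $k$ vertices.

Section 2 proves the attachment bounds and Section 3 gives the algorithm for one scale. Section 4 puts the scales together. Section 5 gives the $k$-MST algorithm, and Section 6 treats the prize-collecting Steiner tree.

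## 2. The Attachment Bounds

We work in the metric closure and allow zero distances. Let $\mathrm{st}(S)$ be the least cost of a tree containing $S$. It is computable in polynomial time when $|S|$ is bounded [7]. The following way of splitting a tree is standard.

**Claim 2.1** *Let a rooted tree have vertex weights in $[0,w]$, where $w>0$. We can split it into edge-disjoint subtrees, called pieces, and let each vertex be owned by one piece containing it, so that every piece owns weight less than $2w$. Every piece owns at least $w$, except possibly one that contains the root.*

Proof: Work upwards, each child passing to its parent a subtree that owns less than $w$. At a vertex, collect these subtrees with their parent edges, and the vertex itself, one at a time. Close a piece whenever the weight reaches $w$, and pass up what remains. ■

For the rest of this section $T$ is a rooted tree of cost $c$ with leaf set $S$. The root has one child and every other internal node has two. Any tree spanning $S$ and a root can be put in this form by pruning, adding edges of cost zero and suppressing nodes of degree two.

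Let $T_e$ consist of the edge $e$ and everything below it. Let $h(e)$ be the length of a longest path from the top of $e$ to a leaf of $T_e$. Let $M$ be the maximum of $\sum h(e)$ over families of edge-disjoint subtrees $T_e$.

Think of $U\subseteq S$ as the leaves not yet connected. For $W\subseteq U$, let $f(W,U)$ be the least cost of a subgraph of $T$ that joins every leaf of $W$ to the root or to a leaf outside $U$. In the next two lemmas $U$ is random, with an arbitrary distribution satisfying $\Pr[v\in U]\ge q$ for all $v\in S$.

**Lemma 2.2** *There is a random $W\subseteq U$ with $\Pr[v\in W]=q$ for all $v$ and $\mathbf E f(W,U)\le c-(1-q)M$.*

Proof: Fix subtrees and paths attaining $M$. Order the children of each node so that these paths always continue through the first child. List the leaves as $v_1,v_2,\ldots$ in depth-first order.

We build $W$ in this order. Include $v_i$ whenever $v_{i-1}\in W$ and $v_i\in U$, an event of probability at most $q$. Include it on enough of the rest of the event $v_i\in U$ to bring the probability to $q$.

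Now delete an edge $e$ of the fixed paths if the last leaf of $T_e$ is not in $W$. The expected saving is $(1-q)M$. Consider a remaining component that contains some $v\in W$ but not the root, and let $e$ be the deleted edge above it. Its leaves form a final segment of the leaves of $T_e$, and the last of them is not in $W$. So it contains the first leaf after $v$ that is not in $W$. By construction that leaf is outside $U$. ■

**Lemma 2.3** *There is a random $W\subseteq U$ with $\Pr[v\in W]=q$ for all $v$ and $\mathbf E f(W,U)\le q(c+M)$.*

Proof: Keep the law of $U$ fixed. By compactness there is a largest $q'\in[0,q]$ for which some joint law of $(U,W)$ satisfies the conclusion with $q'$ in place of $q$. Suppose $q'<q$.

A *state* is a pair $(U,W)$ of positive probability. A set of leaves is *compatible* if it lies in $U\setminus W$ for some state. Every single leaf is compatible. If $S$ is compatible, we can add it to $W$ on a small part of one state at cost $c$, which increases $q'$. So assume that it is not.

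Call the maximal subtrees $T_e$ with compatible leaf sets *blocks*. The edges outside the blocks form a tree $T'$ containing the root. Walk around $T'$ depth-first. List the blocks hanging from a node when the walk first reaches it, and again when the walk finally leaves it. Every block is listed twice. The entries from its first occurrence to its second cover all leaves below that node, and these leaves are incompatible.

Divide the list greedily into maximal runs whose leaves are compatible. No run contains a block twice. For each run choose a state $(U,W)$ with all the run's leaves in $U\setminus W$. By maximality, the next block in the list has a leaf outside $U\setminus W$. That leaf is either outside $U$ or already joined as a member of $W$.

We can therefore add the run's leaves to $W$ by buying its blocks, the walk from its first entry to the next block, and a path down that block. The last run follows the walk to the root instead. The cost over all runs is at most
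$$2c(T')+2\sum_{\text{blocks }T_e}\big(c(T_e)+h(e)\big)\ \le\ 2(c+M).$$

Make each addition on an event of probability $\xi/2$ inside its state. For small $\xi>0$ these events can be disjoint. Then $q'$ grows by $\xi$ and the expected cost grows by at most $\xi(c+M)$, a contradiction. ■

Let $\psi(q)=\min\{c-(1-q)M,\ q(c+M)\}$. The function $\psi(q)/q$ is non-increasing. Writing $M=(1-\kappa)c$, the two bounds meet at $q=\kappa$, and
$$\int_0^1\frac{\psi(q)}q\,dq=\Big(1+\kappa\ln\frac1\kappa\Big)c\le\Big(1+\frac1e\Big)c.\tag{1}$$

## 3. The Basic Algorithm

Fix a rational $\alpha$ with $1+1/e\le\alpha\le3/2$ and an even constant $L\ge2$. The *terminals* of an instance $(V,c,r,\pi)$ are the vertices other than $r$ with positive prize.

**Definition 3.1** *An* outcome *for a fee $\theta>0$ consists of disjoint sets $K$, called* clusters, *a tree $Z_K$ containing each cluster, and a payment $p_v\in[0,\pi_v]$ for each terminal. One cluster contains $r$, and all other members of clusters are terminals. With $p_r=0$, we require:*

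1. *the cluster of $r$ has $p(K)\ge c(Z_K)$;*
2. *every other cluster has $p(K)\ge c(Z_K)+\theta$;*
3. *a terminal in no cluster has $p_v=\pi_v$.*

The mean payments in the next theorem play the part of Garg's feasible potentials [8].

**Theorem 3.2** *For any $\theta>0$ we can compute in polynomial time a list of outcomes, whose length depends only on $L$, such that the average payments $d_v$ satisfy*
$$d(S)\le\alpha\min\{\mathrm{st}(S+r),\ \mathrm{st}(S)+\theta\}+4\theta|S|/L\tag{2}$$
*for every set $S$ of terminals.*

We describe a random process with a constant number of equally likely executions. The list consists of all of them.

Let $u_v=\min\{\pi_v,\theta\}$, $H=10L^2$ and $m=H^2+H$. We maintain the set $Y$ of clustered vertices, initially $\{r\}$. An *offer* is a nonempty set $Q$ of at most $L$ terminals outside $Y$. Its *charge* is
$$\chi(Q)=\min\Big\{\mathrm{st}(Q)+\theta,\ \min_{y\in Y}\mathrm{st}(Q+y)\Big\}.$$
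There are $L^2$ rounds, each with two phases.

**Pricing Phase.** We build a multiset of offers, starting from the empty one. Let $m_v\le m$ be the number of its offers that contain $v$. Put $a_v(j)=u_v\min\{1,(m-j)/H\}$, and call $a_v=a_v(m_v)$ the *price* of $v$. Apply these steps while possible.

1. Remove an offer $Q$ with $a(Q)<\chi(Q)$.
2. Add an offer $Q$ if all its members have $m_v<m$ and $\sum_{v\in Q}a_v(m_v+1)>\chi(Q)+\theta/H$.

As in [14], both steps increase $\sum_v\sum_{j=1}^{m_v}a_v(j)-\sum_Q\chi(Q)$. This quantity is at most $nm\theta$, and an addition raises it by more than $\theta/H$. Removals do not outnumber additions, so the number of steps is polynomial.

At the end, vertices with $m_v=m$ have price zero, and the others have $a_v\le a_v(m_v+1)+\theta/H$. Since $\chi$ is monotone, every offer satisfies
$$a(Q)\le\chi(Q)+2\theta|Q|/H.\tag{3}$$

**Buying Phase.** An offer in the multiset meets fewer than $Lm$ others. Colour the multiset with $Lm$ colours so that offers of one colour are disjoint. Choose a colour uniformly at random and buy its offers.

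A bought offer starts a new cluster or joins the cluster of $y$, according to the term attaining its charge. The corresponding tree is added to that cluster's tree. Its members pay their prices, which cover the charge, and enter $Y$.

After the last round each terminal outside $Y$ pays $u_v$. If $u_v=\theta$, it becomes a cluster by itself. The result is an outcome.

Proof of Theorem 3.2: First let $|S|\le L$. Let $T$ be the cheaper of two trees: an optimal tree for $S+r$ rooted at $r$, and an optimal tree for $S$ attached to an artificial root by an edge of cost $\theta$. Put it in the form of Section 2.

In round $t=0,1,\ldots$ let $U=S\setminus Y$. Let $b^t_v=u_v-a_v\ge0$ for $v\notin Y$, and $b^t_v=0$ otherwise. A terminal is bought in this round with probability $m_v/(Lm)\le1/L$. Hence $\Pr[v\in U]\ge q_t=(1-1/L)^t$.

The members of $W$ in one component of a subgraph attaining $f(W,U)$ form an offer, whose charge is at most the cost of that component. So (3) gives $a(W)\le f(W,U)+2\theta|S|/H$. We have $b^t(S)\ge u(W)-a(W)$, and choosing $W$ by Lemma 2.2 or 2.3 gives
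$$\mathbf E\, b^t(S)\ \ge\ q_t\,u(S)-\psi(q_t)-2\theta|S|/H.\tag{4}$$

If $b^t_v>0$ then $m_v>H^2$. In that case $v$ is bought, and pays $u_v-b_v^t$, with probability at least $\frac1L\cdot\frac H{H+1}$. Therefore
$$\frac1L\sum_t\mathbf E\,b^t_v\le\Big(1+\frac1H\Big)(u_v-d_v)\le u_v-d_v+\frac\theta H .$$

Since $q_t/L=q_t-q_{t+1}$, we have $\frac1L\sum_t q_t\ge1-e^{-L}$. By (1) and the monotonicity of $\psi(q)/q$, we also have $\frac1L\sum_t\psi(q_t)\le\alpha c(T)$. Summing (4) over the $L^2$ rounds now yields
$$d(S)\le\alpha c(T)+\theta|S|\Big(e^{-L}+\frac{2L+1}H\Big)\le\alpha c(T)+\theta|S|/L.$$

For larger $S$, split an optimal tree for $S+r$ or for $S$ by Claim 2.1, with unit weights on $S$ and $w=L/2$. Apply the last bound to each piece. Apart from the exceptional piece there are at most $2|S|/L$ pieces, and each adds one term $\alpha\theta$. As $2\alpha+1\le4$, we obtain (2). ■

## 4. A Lagrangian $(1+1/e+\epsilon)$-approximation Algorithm

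After running the basic algorithm we contract the clusters and raise the fee. The vertices of the optimal tree have then made payments. We compensate for these by shortening the metric.

### 4.1. Passing to the next scale

Take the average payments $d$ for a fee $\sigma$, and put $g_v=\max\{0,\ d_v-4\sigma/L\}/\alpha$. Then $g_v\le\pi_v$. Applying (2) to the members of $S$ with $g_v>0$ gives
$$g(S)\le\min\{\mathrm{st}(S+r),\ \mathrm{st}(S)+\sigma\}.\tag{5}$$

Let $\sigma'=(2\lceil\log_2L\rceil+5)\sigma$. For all vertices $a,b$ and every set $Q$ of at most $L$ terminals, add a *link* between $a$ and $b$ of length
$$\mathrm{st}(Q+a+b)-g(Q)+\sigma'.$$
This length is positive by (5).

Next take any outcome, for any fee. Contract each cluster $K$ to a vertex with prize $\pi(K)-c(Z_K)\ge0$, and give all other vertices prize zero. The cluster of $r$ is the new root. With shortest-path distances over the edges and links, this is the *derived instance*.

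**Lemma 4.1** *A rooted tree of the derived instance can be converted in polynomial time into a rooted tree of the original instance with at least the same surplus.*

Proof: Expand the edges into shortest paths and take a spanning tree of their union. The surplus does not decrease, and the tree now consists of original edges and some number $\ell$ of links.

Buy its original edges. For each cluster $K$ on it, buy $Z_K$ and *claim* the members of $K$. Removing the links divides the tree into $\ell+1$ *groups*, each connected by what we have bought. Every claimed vertex and every end of a link belongs to a group.

We process the links one at a time. For a link $(a,b,Q)$, let $Z$ be an optimal tree for $Q+a+b$. Arrange that its leaves are $a$, $b$ and separate copies of the members of $Q$, and that its internal nodes have degree three. A leaf is *occupied* if it is $a$, $b$ or a claimed terminal. A *station* is $a$, $b$, or a node of the $a$–$b$ path whose side subtree has an occupied leaf.

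In each such side subtree, walk down to an occupied leaf. Whenever both children have occupied leaves below them, enter the one with fewer leaves and discard the other. This discards at most $\log_2L$ subtrees and keeps exactly one occupied leaf. The station takes the group of that leaf.

Two consecutive stations define a *segment*. It consists of the path between them, the side subtrees at its inner nodes, and what is kept of the side subtrees at the two stations. Scan the segments in order, and buy one if its stations are currently in different groups. Merge those groups, and claim the segment's unclaimed members of $Q$ for the merged group. Afterwards $a$ and $b$ are in one group.

Suppose we buy $s$ segments, with union $F$. They involve at most $2s$ stations, so the edges of $Z$ outside $F$ form at most $2s(\log_2L+1)+1$ subtrees. By (5), the $g$-value of each of these is at most its cost plus $\sigma$. Also, $F$ contains at most $2s$ previously claimed leaves, each with $g_v\le\sigma$. Hence
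$$c(F)-g(\text{newly claimed terminals})\le c(Z)-g(Q)+\sigma+s(2\log_2L+4)\sigma.$$

Every bought segment merges two groups, so the values of $s$ sum to at most $\ell$. The right-hand sides therefore sum to at most the total length of the links. The final graph is connected, no terminal is claimed twice, and $g\le\pi$. Any spanning tree of it will do. ■

**Lemma 4.2** *Let $R$ be a set of terminals and $R'\subseteq R$. In the derived instance, the images of $R'+r$ can be connected at cost at most*
$$\mathrm{st}(R+r)-g(R)+\sigma'\big(2|R'|+4|R|/L\big).$$

Proof: If $R'$ is empty, use (5). Otherwise let $T$ be an optimal tree for $R+r$, and let $T'$ be its minimal subtree containing $R'+r$. Then $T'$ is a union of at most $2|R'|$ edge-disjoint paths.

Deleting the edges of $T'$ leaves one tree hanging at each of its vertices. Discard the hanging trees with more than $L/2$ members of $R$. There are at most $2|R|/L$ of them, and each has $g$-value at most its cost plus $\sigma$. Assign every other hanging tree to one path through its vertex.

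Cut each path into consecutive subpaths that carry at most $L$ members of $R$ and, except for the last, more than $L/2$. This gives at most $2|R'|+2|R|/L$ subpaths. Replace each subpath and its hanging trees by the corresponding link. ■

### 4.2. Choosing the fees

The outcome will use a much larger fee than the links do, so that the fee paid by a cluster covers the terms $\sigma'$. The payments for the two fees differ, but the differences telescope over a range of choices.

Fix an integer $J\ge4$ and a power of two $\Gamma$ with $\Gamma\ge12(4J\log_2\Gamma+5)$. Put $L=\Gamma^{2J}$. For a parameter $\tau_0>0$ let $\tau_i=\tau_0\Gamma^{Ji}$.

The input is the instance of level 0. At level $i$ we choose $j\in\{1,\ldots,J\}$ and an outcome from the list for the fee $\theta_i=\tau_i\Gamma^j$. We form the links with $\sigma=\theta_i/\Gamma$, so that $\sigma'\le\theta_i/12$. The derived instance is the instance of level $i+1$.

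The total prize of the terminals never increases. After a level whose fee exceeds it, no terminals remain. We then take the tree consisting of the root alone and convert it back through all levels by Lemma 4.1. The algorithm tries every sequence of choices and keeps the best tree.

Fix a rooted tree $T^*$. We exhibit a sequence that is good for it. Let $R_0$ be the set of terminals of $T^*$, and let $R_{i+1}$ be the set of non-root clusters that meet $R_i$. These clusters have prize at least $\theta_i$, so they are terminals. In the instance of level $i$ write
$$n_i=|R_i|,\qquad s_i=\mathrm{st}(R_i+r),\qquad \Pi_i=\pi(R_i+r),\qquad P_i=p(R_i).$$
The $s_i$ are non-increasing. Once no terminals remain, $n_i$, $s_i$ and $P_i$ are taken to be zero. Definition 3.1 gives
$$\Pi_{i+1}\ge\Pi_i-P_i+\theta_in_{i+1}.\tag{6}$$

Let $d^j$ be the average payments for the fee $\tau_i\Gamma^j$, and let $D_i=d^J(R_i)$. Over all choices at level $i$, the average of $P_i-d^{j-1}(R_i)$ is $(d^J(R_i)-d^0(R_i))/J\le D_i/J$. Make a choice that is no worse than this average.

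We have $d^{j-1}(R_i)\le\alpha g(R_i)+4\sigma n_i/L$. Bound $g(R_i)$ by Lemma 4.2, letting $R'$ contain one member of $R_i$ from each cluster in $R_{i+1}$. This gives
$$P_i\le\alpha(s_i-s_{i+1})+\frac{D_i}J+\frac{\theta_in_{i+1}}4+\frac{\theta_in_i}L.\tag{7}$$

**Lemma 4.3** *With $x=\tau_{i+1}$,*
$$D_i\le P_i+P_{i+1}+2\alpha(s_i-s_{i+2})+4\alpha x\,n_{i+2}+4x\,n_i/L.$$

Proof: Let $S$ be the set of members of $R_i$ that are contracted into the root or a terminal of level $i+2$. Any other member is either in no cluster at level $i$, or in a cluster $K$ that is in no cluster at level $i+1$. In the first case it pays its whole prize. In the second, $K$ pays its whole prize, which is at least $\pi(K)-p(K)$. Hence
$$d^J(R_i\setminus S)\le\pi(R_i\setminus S)\le P_i+P_{i+1}.$$

View an optimal tree $T$ for $R_i+r$ as a union of line segments. Let $N$ be the set of its points within tree distance $x$ of $S+r$, and let $w$ be the length of $N$. A component of $N$ that misses $r$ has length at least $x$. Applying (2) with fee $x$ to each component gives
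$$d^J(S)\le2\alpha w+4x\,n_i/L.$$

It remains to show that $w\le s_i-s_{i+2}+2x\,n_{i+2}$. Cut $N$ into subtrees by assigning each point to a nearest member of $S+r$, breaking ties consistently. Each subtree lies within distance $x$ of its member. Regard touching subtrees as joined by edges of length zero. Contract into one *special* node all subtrees whose members lie in the same vertex of level $i+2$.

The result is a connected graph of length $s_i-w$ with $n_{i+2}+1$ special nodes. In a minimal tree connecting the special nodes, their degrees sum to at most $2n_{i+2}$. Extend each incident edge to a member of $S+r$, at cost at most $x$. Distances do not increase from one level to the next, so $s_{i+2}\le s_i-w+2x\,n_{i+2}$. ■

**Theorem 4.4** *For every fixed $\epsilon>0$ there is a deterministic polynomial-time Lagrangian $(1+1/e+\epsilon)$-approximation for non-negative rational costs and prizes.*

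Proof: Let $P=\sum_iP_i$ and $G=\sum_i\theta_in_{i+1}$. We have $\Gamma\tau_i\le\theta_i\le\tau_{i+1}$ and $\tau_{i+1}/L=\tau_{i-1}$. Therefore
$$\sum_i\tau_{i+1}n_{i+2}\le G/\Gamma,\qquad\sum_i\tau_{i+1}n_i/L\le G/\Gamma+\tau_0n.$$
Lemma 4.3 gives $\sum_iD_i\le2P+4\alpha s_0+10G/\Gamma+4\tau_0n$. Summing (7), and using $J\ge4$ and $\Gamma\ge60$, we get
$$(1-2/J)P\le\alpha(1+4/J)s_0+G/2+2\tau_0n.$$
By (6) and Lemma 4.1, the surplus of our tree is at least
$$\Pi_0-P+G\ \ge\ \pi(T^*)-\alpha\,\frac{J+4}{J-2}\,c(T^*)-4\tau_0n.\tag{8}$$

It remains to choose $\tau_0$. The case $c(T^*)=0$ is covered by also considering the tree of all vertices at distance zero from $r$. Otherwise we try powers of two $B$, one of which satisfies $c(T^*)\le B\le2c(T^*)$.

Set the prizes of vertices farther than $B$ from $r$ to zero, cap the other prizes at $B$, and run the algorithm with $\tau_0=\epsilon B/n$. Then join to $r$ every missing vertex whose prize was capped. This does not lower the capped surplus, and it collects everything removed by capping. So (8) holds for the true prizes, with $4\tau_0n\le8\epsilon\,c(T^*)$. Taking $\alpha$ close to $1+1/e$, taking $J$ large and rescaling $\epsilon$ gives the guarantee.

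The capped prizes sum to at most $nB$, so there are $O(\log(n/\epsilon))$ levels. Each has a constant number of choices, so there are polynomially many sequences. Each level multiplies the common denominator of the data by a constant, so all numbers have polynomial size. ■

## 5. A 1.564-approximation Algorithm

We now turn any deterministic Lagrangian $\beta$-approximation, for a constant $\beta\ge1$, into an algorithm for $k$-MST. We find two trees whose sizes lie on either side of $k$, and then combine them. Throughout, $0<\epsilon<1$ is fixed.

### 5.1. Finding two trees

Let $T^*$ be an optimal tree. Zero-cost solutions are easy to find, so assume $\mathrm{OPT}>0$. Guess $B$ with $\mathrm{OPT}\le B\le2\,\mathrm{OPT}$ and put $\rho=\epsilon^4B$.

Guess the set $E_0$ of edges of $T^*$ longer than $\rho$. There are at most $\epsilon^{-4}$ of them. We pay for them, set their costs to zero and recompute the metric. Now $T^*$ has cost $C^*\le\mathrm{OPT}-c(E_0)$, and no edge of it is longer than $\rho$.

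Follow an Euler tour of $T^*$. Select its first vertex $r$, and then each vertex that is more than $\rho$ along the tour from the last one selected. This gives a set $A$ of $O(\epsilon^{-4})$ vertices, connected by steps of length at most $2\rho$. Every vertex of $T^*$ is within $\rho$ of $A$. We guess $A$ and $r$, and keep only the vertices within $\rho$ of $A$. All these guesses have polynomially many possibilities, and we try them all.

**Claim 5.1** *A graph on the kept vertices that contains $A$ and has $t$ components can be connected at extra cost at most $2\rho t$.*

Proof: Its vertex set is connected by steps of length at most $2\rho$. So some such step joins two components as long as there is more than one. ■

Let $\Delta$ be the diameter of the kept vertices. For $\lambda\in[0,\Delta]$, give prize $\lambda+\Delta$ to the vertices of $A$ and prize $\lambda$ to the others. Run the Lagrangian algorithm, and attach every missing vertex whose prize is at least $\Delta$. The resulting tree $T(\lambda)$ contains $A$ and satisfies
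$$c(T(\lambda))\le\beta C^*+\lambda\big(|T(\lambda)|-k\big).$$

If $|T(0)|\ge k$, we use $T(0)$. Otherwise note that $T(\Delta)$ spans all kept vertices. Bisection then finds two values of $\lambda$, at most $\epsilon B/n$ apart, whose trees $T_1,T_2$ have sizes $k_1<k\le k_2$. Let their costs be $c_1,c_2$, and define $\mu$ by $k=(1-\mu)k_1+\mu k_2$. Averaging the two inequalities gives
$$\bar C:=(1-\mu)c_1+\mu c_2\le\beta C^*+\epsilon B.\tag{9}$$

### 5.2. Combining the trees

We shall buy a random fraction $\mu$ of $T_2$, and use $T_1$ to attach the common vertices that this misses. The second step relies on the witness construction of [5].

**Lemma 5.2** *Let $X$ be a set of vertices in a rooted tree $T$, where $T$ is the union of their paths to the root. We can compute nonempty sets $X_e\subseteq X$ for the edges $e$ such that*
$$\sum_ec_e\big(1-\mu^{|X_e|}\big)\le\frac{2(1-\mu)}{2-\mu}\,c(T).$$
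*Moreover, for every $U\subseteq X$, each component of the graph formed by $U$ and the edges with $X_e\cap U\ne\emptyset$ contains the root or a vertex of $X\setminus U$.*

Proof: Put $T$ in the form of Section 2 with leaf set $X$. At each node with two children, select one child edge at random. Each leaf has a path that goes up until it has traversed an unselected edge, and then down selected edges to another leaf. The one leaf that reaches the root stops there. Let $X_e$ be the set of leaves whose paths use $e$.

A path that ends at a leaf peaks strictly lower than that leaf's own path. Following paths from a vertex of $U$ therefore leads to the root or out of $U$.

The size of $X_e$ is one plus the number of consecutive selected edges going up from $e$, starting with $e$ itself. So $\Pr[|X_e|>j]\le2^{-j}$, and
$$\mathbf E\,\mu^{|X_e|}\ge\sum_{j\ge1}(\mu/2)^j=\frac{\mu}{2-\mu}.$$
The method of conditional expectations finds a suitable selection. ■

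**Lemma 5.3** *We can find in deterministic polynomial time a graph that contains $A$, has at least $k$ vertices and $O(\epsilon^{-3})$ components, and costs at most $(8/7+O(\epsilon))\bar C$.*

Proof: Call a vertex *common* if it is in both trees, and *private* if it is in exactly one. The vertices of $A$ are common. Let $T_1,T_2$ have $z_1,z_2$ private vertices, and put $z=z_1+z_2$. Note that $z_2\ge k_2-k_1$.

If $c_2\le c_1$ or $\mu\ge7/8$, take $T_2$. So assume $c_1\le\bar C$ and $\mu<7/8$. If $k-k_1\le512\epsilon^{-3}$, add isolated vertices to $T_1$. So assume also that $k-k_1>512\epsilon^{-3}$.

Suppose $\mu\le1/8$. Split $T_2$ by Claim 2.1, with unit weights on its private vertices and $w=\epsilon(k-k_1)$. Add pieces to $T_1$ in increasing order of cost per unit weight, until they own at least $k-k_1$. We add $O(1/\epsilon)$ pieces. The total cost is at most $c_1+(1+2\epsilon)\mu c_2\le(8/7+2\epsilon)\bar C$.

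In the remaining case $1/8<\mu<7/8$, so $c_1+c_2\le8\bar C$. Put $w=\epsilon^3z/512\ge1$.

*Preparing $T_1$.* Split $T_1$ with parameter $w$ and unit weights on its private vertices, and root each piece. The *core* of a piece consists of its root and the paths from the root to the common vertices it owns. Apply Lemma 5.2 to each core, with these vertices as $X$.

Give each core vertex a *sponsor*. A non-root core vertex with parent edge $e$ is sponsored by any one member of $X_e$. The root is sponsored by a dummy belonging to the piece. Within the piece, everything hanging off the core inherits the sponsor of the core vertex where it hangs. A private vertex takes its sponsor from the piece that owns it.

*Preparing $T_2$.* Give weight one to the private vertices of $T_2$. Give each common vertex a weight equal to the number of private vertices of $T_1$ that it sponsors. This is less than $2w$, so we can split $T_2$ with parameter $2w$. The two trees have $O(\epsilon^{-3})$ pieces in all.

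*The random graph.* All coins below are independent.

1. Sample each piece of $T_2$ with probability $\mu$, and buy the sampled pieces. A common vertex is *live* if the piece of $T_2$ that owns it was not sampled. Each dummy is live with probability $1-\mu$.
2. Include the live common vertices and the roots of the pieces of $T_1$. Buy each core edge $e$ for which $X_e$ has a live member. Buy each other edge of $T_1$ whose sponsor is live.
3. In addition, buy each piece of either tree with probability $\epsilon$.

The graph contains all common vertices. By Lemma 5.2, each component contains a bought piece of $T_2$ or the root of a piece of $T_1$. So there are $O(\epsilon^{-3})$ components.

Step 2 buys a core edge with probability at most $1-\mu^{|X_e|}$, and any other edge with probability $1-\mu$. The expected cost is therefore at most $C'+8\epsilon\bar C$, where
$$C'=\mu c_2+\frac{2(1-\mu)}{2-\mu}\,c_1.$$

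*Counting vertices.* Let $N$ count the common vertices, the private vertices whose owning piece is bought in step 1 or 3, and the private vertices of $T_1$ with a live sponsor, each vertex once. All of these are in the graph, and
$$\mathbf E N=k+\epsilon\big(\mu z_1+(1-\mu)z_2\big)\ge k+\epsilon z/8.$$

The indicator of a private vertex depends on two coins, and each coin affects fewer than $4w$ indicators. Each covariance is at most $1/4$, so $\mathrm{Var}\,N\le2wz$. Chebyshev's inequality gives $\Pr[N<k]\le128w/(\epsilon^2z)=\epsilon/4$.

By Markov's inequality, the cost is at most $(1+\epsilon)(C'+8\epsilon\bar C)$ with probability at least $\epsilon/(1+\epsilon)>\epsilon/4$. So some setting of the coins meets this bound and has $N\ge k$. There are $O(\epsilon^{-3})$ coins, and we try all settings.

We return the cheaper of this graph and $T_2$. The lemma follows, because
$$\min\{c_2,C'\}\le\frac{\mu^2c_2+(2-\mu)C'}{\mu^2+2-\mu}=\frac{2\bar C}{2-\mu+\mu^2}\le\frac87\,\bar C.\qquad■$$

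**Theorem 5.4** *For every fixed $\epsilon>0$ there is a deterministic polynomial-time algorithm for $k$-MST, in connected undirected graphs with non-negative rational edge costs, whose tree costs at most $\big(\frac87(1+1/e)+\epsilon\big)\mathrm{OPT}$. The same holds when a root is prescribed.*

Proof: Connect the graph of Lemma 5.3 by Claim 5.1, at cost $O(\epsilon^{-3}\rho)=O(\epsilon B)$. Expand its edges into paths of the input graph, take a spanning tree, and delete leaves until $k$ vertices remain. By (9), the original cost of the result is at most
$$c(E_0)+\tfrac87\beta C^*+O(\epsilon B)\le\big(\tfrac87\beta+O(\epsilon)\big)\mathrm{OPT}.$$
Take $\beta$ from Theorem 4.4 and rescale $\epsilon$. If a root is prescribed, start the Euler tour there and never delete it. ■

Since $\frac87(1+1/e)<1.5633$, a small enough $\epsilon$ gives the ratio 1.564.

## 6. On the prize-collecting Steiner tree

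In this problem each vertex has a penalty $\pi_v$, and we minimize $c(T)+\pi(V\setminus T)$ over rooted trees $T$. Let $\beta$ be a fixed rational larger than $1+1/e$. Apply Theorem 4.4, with guarantee $\beta$, to the prizes $\beta\pi$. The tree returned satisfies
$$c(T)+\beta\,\pi(V\setminus T)\le\beta\big(c(T^*)+\pi(V\setminus T^*)\big)$$
for every rooted tree $T^*$. This is a deterministic $\beta$-approximation that preserves Lagrangian multipliers. The factor $8/7$ is needed only to meet the requirement of exactly $k$ vertices.

## References

[1] A. Ahmadi, I. Gholami, M. Hajiaghayi, P. Jabbarzade, and M. Mahdavi. Prize-collecting Steiner tree: a 1.79 approximation. In *Proceedings, ACM Symposium on Theory of Computing*, 2024.

[2] S. Arora and G. Karakostas. A $2+\epsilon$ approximation algorithm for the $k$-MST problem. *Math. Programming*, 107, 2006.

[3] S. Arya and H. Ramesh. A 2.5-factor approximation algorithm for the $k$-MST problem. *Inform. Process. Lett.*, 65, 1998.

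[4] A. Blum, R. Ravi, and S. Vempala. A constant-factor approximation algorithm for the $k$-MST problem. In *Proceedings, ACM Symposium on Theory of Computing*, 1996.

[5] J. Byrka, F. Grandoni, T. Rothvoß, and L. Sanità. Steiner tree approximation via iterative randomized rounding. *J. ACM*, 60, 2013.

[6] F. Chudak, T. Roughgarden, and D. Williamson. Approximate $k$-MSTs and $k$-Steiner trees via the primal-dual method and Lagrangean relaxation. *Math. Programming*, 100, 2004.

[7] S. Dreyfus and R. Wagner. The Steiner problem in graphs. *Networks*, 1, 1971.

[8] N. Garg. A 3-approximation for the minimum tree spanning $k$ vertices. In *Proceedings, IEEE Symposium on Foundations of Computer Science*, 1996.

[9] N. Garg. Saving an epsilon: a 2-approximation for the $k$-MST problem in graphs. In *Proceedings, ACM Symposium on Theory of Computing*, 2005.

[10] I. Gholami, M. Hajiaghayi, P. Jabbarzade, M. Mahdavi, and C. Yun. A 1.94281-approximation for $k$-MST. arXiv:2612.22839, 2026.

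[11] M. Goemans and D. Williamson. A general approximation technique for constrained forest problems. *SIAM J. Comput.*, 24, 1995.

[12] A. Li, J. Zeng, I. Zhang, and S. Zhang. An improved Steiner tree approximation algorithm. arXiv:2612.27841, 2026.

[13] R. Ravi, R. Sundaram, M. Marathe, D. Rosenkrantz, and S. Ravi. Spanning trees short or small. *SIAM J. Discrete Math.*, 9, 1996.

[14] R. Rosenthal. A class of games possessing pure-strategy Nash equilibria. *Internat. J. Game Theory*, 2, 1973.
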